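# A Short Proof of the Exponential Bound for Cox Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the exponential bound of Goldberg and Kosorok for the survival function estimator in a possibly misspecified Cox model. The proof consists of a deterministic inequality and a maximal inequality for random signs. It uses no asymptotic theory, and it yields a bound for every sample size.

**Keywords:** Cox model; model misspecification; exponential bound; concavity

## 1. Introduction

In the Cox model, an individual with covariates $z$ has cumulative hazard $e^{\beta'z}\Lambda$. The coefficient $\beta$ is estimated by the maximizer $\hat\beta$ of the partial likelihood, and $\Lambda$ by the Breslow estimator. Product integration then gives an estimator $\hat G(t|z)$ of the survival function.

These estimators have limits even if the model is wrong. Lin and Wei (1989) and Sasieni (1993) showed that $\hat\beta$ is asymptotically normal around a vector $\beta^*$. Goldberg and Kosorok (2012) identified the limit $G_P$ of $\hat G$. Their main result (their Theorem 3.2) states that for each $\varepsilon>0$ and all sufficiently large $n$,

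$$P\Big(\sqrt n\sup_{z\in\mathcal Z,\,t\in[0,\tau]}|\hat G(t|z)-G_P(t|z)|>\varepsilon\Big)\le 2\exp\{-D_1\varepsilon^2+D_2\varepsilon\},\tag{1}$$

where $D_1$ and $D_2$ depend only on the covariate set $\mathcal Z$ and the constants in the assumptions.

We know of no proof of (1) other than theirs. It relies on the asymptotic theory of $\hat\beta$ under misspecification, including Sasieni's influence function expansion, and on a linearization of the Breslow estimator. The linear terms are then bounded using bracketing entropy and an empirical process inequality of Bitouzé et al. (1999).

In this note we prove (1), under the same assumptions, without these tools. Let $p$ be the probability of observing a failure by time $\tau$. Let $\Delta$ be the largest error among finitely many weighted empirical distribution functions, listed in Section 3. When $\Delta$ is small relative to $p$, concavity shows that $\hat\beta-\beta^*$ is at most of order $\Delta/p$. The derivative of the fitted cumulative hazard in $\beta$ is at most of order $p$, so the error of $\hat G$ is at most of order $\Delta$. Finally, Hoeffding's inequality shows that $\Delta$ has a sub-Gaussian tail.

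The cancellation of $p$ also repairs a step of the original proof, which uses a lower bound on $p$ that the assumptions do not supply (Remark 3.3). Moreover, we obtain (1) with $D_2=0$ as soon as $n\ge\varepsilon^2/p^2$. This gives a non-asymptotic bound, which Goldberg and Kosorok had left open.

Non-asymptotic results are known for the Kaplan–Meier estimator (Bitouzé et al., 1999) and for the lasso in Cox regression (Kong and Nan, 2012; Huang et al., 2013). The separate steps of our argument also have precedents. Localizing an estimator by concavity is the method of Hjort and Pollard (1993), and Kuchibhotla (2018, Section 4) gives deterministic inequalities for $\hat\beta$. Durot and Musta (2019) use the same splitting of the Breslow estimator to bound its moments when the model is correct. The stability of the product integral (Gill and Johansen, 1990) and the treatment of empirical distribution functions by random signs (Pollard, 1984, Chapter II) are classical.

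Section 2 fixes the notation and states the standard facts that we use. Section 3 contains the results, and Section 4 their proofs.

## 2. Preliminaries

We observe $n$ independent copies $X_1,\dots,X_n$ of $X=(Z,U,\delta)\sim P$. Here $Z\in\mathcal Z\subset\mathbb R^d$ is the covariate vector, $U\ge0$ is the minimum of a failure time and a censoring time, and $\delta$ indicates failure. Ties are allowed. Write $Pf$ for expectation and $\mathbb P_nf$ for the sample mean.

For $t\in[0,\tau]$, let $N(t)=1_{\{U\le t,\,\delta=1\}}$, $Y(t)=1_{\{U\ge t\}}$ and $F_n(t)=\mathbb P_nN(t)$. Put $\eta=\int_0^\tau dN\in\{0,1\}$ and $p=P\eta$. Then

$$\int_0^t g\,dN=\eta\,g(U)1_{\{U\le t\}},\qquad \int_0^\tau dF_n=\mathbb P_n\eta\le1 ,$$

where any product with $\eta$ is read as zero when $\eta=0$. The endpoint $0$ may be consistently included in or excluded from $\int_0^t$.

Define

$$S_n(\beta,s)=\mathbb P_nY(s)e^{\beta'Z},\qquad \mu_n(\beta,s)=\frac{\mathbb P_nZY(s)e^{\beta'Z}}{S_n(\beta,s)},\qquad \Lambda_n(\beta,t)=\int_0^t\frac{dF_n(s)}{S_n(\beta,s)}.$$

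The log partial likelihood is $\ell_n(\beta)=\mathbb P_n\eta\{\beta'Z-\log S_n(\beta,U)\}$. Its gradient is $\nabla\ell_n(\beta)=\mathbb P_n\eta\{Z-\mu_n(\beta,U)\}$. It is concave, since for $\alpha\in\mathbb R^d$,

$$-\alpha'\nabla^2\ell_n(\beta)\alpha=\int_0^\tau\frac{\mathbb P_nY(s)e^{\beta'Z}\{\alpha'Z-\alpha'\mu_n(\beta,s)\}^2}{S_n(\beta,s)}\,dF_n(s).\tag{2}$$

The estimator $\hat\beta$ is any zero of $\nabla\ell_n$. The vector $\beta^*$ solves the population equation

$$P\eta\{Z-\mu(U)\}=0,\qquad\text{where}\quad S(s)=PY(s)e^{\beta^{*\prime}Z},\quad \mu(s)=\frac{PZY(s)e^{\beta^{*\prime}Z}}{S(s)}.\tag{3}$$

Let $\Lambda^*(t)=P\{\eta1_{\{U\le t\}}/S(U)\}$. With the product integral $\varphi(-A)(t)=\prod_{0<s\le t}\{1-dA(s)\}$, set

$$\hat G(\cdot|z)=\varphi\big(-e^{\hat\beta'z}\Lambda_n(\hat\beta,\cdot)\big),\qquad G_P(\cdot|z)=\varphi\big(-e^{\beta^{*\prime}z}\Lambda^*\big).$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum over all arguments. If $\nabla\ell_n$ has no zero, we set $\|\hat G-G_P\|_\infty=\infty$. Probabilities involving $\hat G$ may be read as outer probabilities.

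We use three textbook facts. In the last two, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of the data.

**(F1) The Volterra equation and Gronwall's inequality** (see Gill and Johansen, 1990). Let $A:[0,\tau]\to[0,L]$ be nondecreasing and right-continuous. Then $G=\varphi(-A)$ satisfies $|G|\le e^L$ and $G(t)=1-\int_{(0,t]}G(s-)\,dA(s)$. If a cadlag function $f\ge0$ satisfies $f(t)\le a+\int_{(0,t]}f(s-)\,dA(s)$ for all $t$, then $f\le ae^L$.

**(F2) Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.1). For a countable, uniformly bounded class of measurable functions $f$, and a nondecreasing convex function $\Phi$ on $[0,\infty)$,

$$\mathbb E\,\Phi\Big(\sup_f|(\mathbb P_n-P)f|\Big)\le \mathbb E\,\Phi\Big(\frac2n\sup_f\Big|\sum_{i=1}^n\sigma_if(X_i)\Big|\Big).$$

**(F3) Hoeffding's maximal inequality** (Hoeffding, 1963, Section 2). If $a_1,\dots,a_n\in[-b,b]$ and $x>0$, then

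$$P\Big(\max_{j\le n}\Big|\sum_{i\le j}\sigma_ia_i\Big|>x\Big)\le2e^{-x^2/(2nb^2)}.$$

## 3. Main Results

We make the assumptions of Goldberg and Kosorok (2012, Theorem 3.2), and keep their labels.

- **(C1)** $\mathcal Z$ is compact.
- **(C4)** $\operatorname{Var}(\alpha'Z)\ge K_1>0$ for every unit vector $\alpha$.
- **(C5)** $P(Y(\tau)=1\mid Z)\ge K_2>0$ almost surely.
- **(C6)** $\|\beta^*\|<R$.

From now on, a *constant* is a positive number depending only on $\mathcal Z\subset\mathbb R^d$, $R$, $K_1$ and $K_2$. We write $x\lesssim y$ if $x$ is at most a constant times $y$.

Put $M=\max_{z\in\mathcal Z}\|z\|$ and $\kappa=K_2e^{-MR}$. Then $S\ge\kappa$ on $[0,\tau]$, and the weighted means $\mu$ and $\mu_n$ have norm at most $M$. Let $\mathcal W$ consist of the $m=d^2+2d+3$ scalar entries of

$$e^{\beta^{*\prime}Z},\qquad Ze^{\beta^{*\prime}Z},\qquad ZZ'e^{\beta^{*\prime}Z},\qquad \eta,\qquad \frac{\eta}{S(U)},\qquad \eta\{Z-\mu(U)\}.$$

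These are fixed functions of $X$, bounded in absolute value by a constant $b$. Define

$$\Delta=\max_{w\in\mathcal W}\ \sup_I\big|(\mathbb P_n-P)\,w1_{\{U\in I\}}\big|,$$

where $I$ ranges over the half-lines $(-\infty,t]$ and $[t,\infty)$. The choice $I=[0,\infty)$ shows that $|(\mathbb P_n-P)w|\le\Delta$ as well.

The first result is deterministic.

**Lemma 3.1.** *Assume (C1), (C4)–(C6) and $p>0$. There are constants $c_0$ and $C_0$ such that, for every sample with $\Delta\le c_0p$, the estimator $\hat\beta$ exists and is unique, and*

$$\|\hat G-G_P\|_\infty\le C_0\Delta .$$

A tail bound for $\Delta$ then gives the theorem.

**Theorem 3.2.** *Assume (C1) and (C4)–(C6). There is a constant $D$ such that for all $n\ge1$ and $\varepsilon>0$,*

$$P\big(\sqrt n\|\hat G-G_P\|_\infty>\varepsilon\big)\le2\exp\{-D\min(\varepsilon^2,np^2)\}.\tag{4}$$

*If $p=0$, the left side is zero. Hence (1) holds with $D_1=D$ and any $D_2\ge0$, for all $n\ge\varepsilon^2/p^2$ when $p>0$, and for all $n$ when $p=0$.*

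**Remark 3.3.** The assumptions allow $p$ to be arbitrarily small while $\mathcal Z$, $R$, $K_1$ and $K_2$ stay fixed. Furthermore, the sample size from which (1) holds cannot in general be chosen independently of $\varepsilon$, even if it may depend on $P$. An example showing both points follows the proof of the theorem.

## 4. Proofs

### Proof of Lemma 3.1

Let $B=\{\beta:\|\beta-\beta^*\|\le1\}$. All bounds below are uniform in $s,t\in[0,\tau]$.

*Step 1: curvature.* For a unit vector $\alpha$ and $a\in[-M,M]$, conditioning on $Z$ gives

$$PY(s)e^{\beta^{*\prime}Z}(\alpha'Z-a)^2\ge\kappa P(\alpha'Z-a)^2\ge\kappa K_1 .$$

Expanding the square shows that replacing $P$ by $\mathbb P_n$ changes the left side by at most $(\sqrt d+M)^2\Delta$. Since $\Delta\le c_0p\le c_0$, a sufficiently small constant $c_0$ ensures that, for all such $\alpha$ and $a$,

$$\mathbb P_nY(s)e^{\beta^{*\prime}Z}(\alpha'Z-a)^2\ge\frac{\kappa K_1}2,\qquad S_n(\beta^*,s)\ge\frac\kappa2,\qquad \frac p2\le\mathbb P_n\eta\le2p .$$

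For $\beta\in B$ we have $e^{-M}e^{\beta^{*\prime}Z}\le e^{\beta'Z}\le e^{M(R+1)}$. Therefore, by (2), with $\lambda=\kappa K_1e^{-M(R+2)}/4$,

$$S_n(\beta,s)\ge e^{-M}\kappa/2,\qquad -\alpha'\nabla^2\ell_n(\beta)\alpha\ge\lambda p\qquad(\beta\in B,\ \|\alpha\|=1).\tag{5}$$

*Step 2: the errors at $\beta^*$.* By (3) and the definitions,

$$\begin{aligned}
\nabla\ell_n(\beta^*)&=(\mathbb P_n-P)\,\eta\{Z-\mu(U)\}+\int_0^\tau\{\mu(s)-\mu_n(\beta^*,s)\}\,dF_n(s),\\
\Lambda_n(\beta^*,t)-\Lambda^*(t)&=(\mathbb P_n-P)\,\frac{\eta1_{\{U\le t\}}}{S(U)}+\int_0^t\Big\{\frac1{S_n(\beta^*,s)}-\frac1{S(s)}\Big\}\,dF_n(s).
\end{aligned}$$

In each line, the entries of the first term on the right are at most $\Delta$ in absolute value. Each integrand is a difference of two ratios with bounded numerators and with denominators at least $\kappa/2$. The numerators differ entrywise by at most $\Delta$, and so do the denominators. Thus, for a constant $C_1$ that is unaffected by decreasing $c_0$,

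$$\|\nabla\ell_n(\beta^*)\|\le C_1\Delta,\qquad|\Lambda_n(\beta^*,t)-\Lambda^*(t)|\le C_1\Delta.\tag{6}$$

*Step 3: the maximizer.* For $\|h\|\le1$, Taylor's formula with (5) and (6) gives

$$\ell_n(\beta^*+h)-\ell_n(\beta^*)\le C_1\Delta\|h\|-\tfrac12\lambda p\|h\|^2 .$$

Decrease $c_0$ so that $c_0<\lambda/(2C_1)$. The right side is then negative when $\|h\|=1$, so $\ell_n$ attains its maximum over $B$ at an interior point $\hat\beta$. As $\ell_n$ is concave on $\mathbb R^d$ and strictly concave on $B$, this point is the only zero of $\nabla\ell_n$. Since $\ell_n(\hat\beta)\ge\ell_n(\beta^*)$, the last display yields

$$p\,\|\hat\beta-\beta^*\|\le2C_1\Delta/\lambda.\tag{7}$$

*Step 4: the survival function.* Fix $z\in\mathcal Z$. Put $\hat A=e^{\hat\beta'z}\Lambda_n(\hat\beta,\cdot)$, $A=e^{\beta^{*\prime}z}\Lambda^*$ and $H=\hat A-A$. The function $\beta\mapsto e^{\beta'z}/S_n(\beta,s)$ has gradient $e^{\beta'z}\{z-\mu_n(\beta,s)\}/S_n(\beta,s)$, which by (5) is bounded by a constant on $B$. Since $dF_n$ has mass at most $2p$, (6) and (7) give

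$$\|H\|_\infty\lesssim p\,\|\hat\beta-\beta^*\|+\|\Lambda_n(\beta^*,\cdot)-\Lambda^*\|_\infty\lesssim\Delta.\tag{8}$$

Both $A$ and $\hat A$ are nonnegative, nondecreasing, right-continuous and bounded by a constant $L$. Write $G=\varphi(-A)$ and $\hat G=\varphi(-\hat A)$. Subtracting their Volterra equations in (F1),

$$(\hat G-G)(t)=-\int_{(0,t]}(\hat G-G)(s-)\,d\hat A(s)-\int_{(0,t]}G(s-)\,dH(s).$$

Integration by parts shows that the last integral equals

$$G(t)H(t)-H(0)+\int_{(0,t]}H(s)G(s-)\,dA(s),$$

which is at most $(2+L)e^L\|H\|_\infty$ in absolute value. By Gronwall's inequality, $|\hat G-G|\le(2+L)e^{2L}\|H\|_\infty$. The constants do not depend on $z$, so (8) completes the proof. ∎

### Proof of Theorem 3.2

If $p=0$, then $\Lambda^*=0$ and, almost surely, $\ell_n$ and $\Lambda_n$ vanish identically. Thus $\hat G=G_P=1$ for every choice of $\hat\beta$. Assume now that $p>0$.

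Fix $w\in\mathcal W$ and let

$$\Delta_w=\sup_t\big|(\mathbb P_n-P)w1_{\{U\le t\}}\big|,\qquad V=\sup_t\Big|\sum_{i=1}^n\sigma_iw(X_i)1_{\{U_i\le t\}}\Big|.$$

By right-continuity, $t$ may be restricted to the rationals. Condition on the data and sort the observations by $U_i$. Every sum in $V$ is then a partial sum, so (F3) gives $P(e^{V^2/(4nb^2)}>y)\le2y^{-2}$ for $y>1$. By (F2),

$$\mathbb E\,e^{n\Delta_w^2/(16b^2)}\le\mathbb E\,e^{V^2/(4nb^2)}\le1+\int_1^\infty2y^{-2}\,dy=3 .$$

Replacing $U$ by $-U$ gives the same bound for the half-lines $[t,\infty)$. Markov's inequality and a union bound now yield $P(\Delta>x)\le6m\,e^{-nx^2/(16b^2)}$ for $x>0$. Let $k=\log_2(6m)>1$. A probability is at most its $k$th root, so

$$P(\Delta>x)\le2e^{-nx^2/(16kb^2)}.$$

Take $x=\min\{c_0p,\ \varepsilon/(C_0\sqrt n)\}$. By Lemma 3.1, $\Delta\le x$ implies $\sqrt n\|\hat G-G_P\|_\infty\le\varepsilon$. This proves (4) with $D=\min(c_0^2,C_0^{-2})/(16kb^2)$. ∎

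### The example for Remark 3.3

Fix $p\in(0,1/2]$. Let $Z$ take the values $0,1,2$ with probabilities $(1-p)/2$, $(1-p)/2$, $p$. Let $\delta=1$, and let $U$ be independent of $Z$, equal to $\tau$ with probability $p$ and to $2\tau$ otherwise. Then $P\eta=p$, $\beta^*=0$ and $G_P(\tau|z)=1-p$. For every such $p$, the assumptions hold with $\mathcal Z=\{0,1,2\}$, $K_1=1/8$ and $K_2=R=1$.

Let $r_j$ be the fraction of the observations with $Z=j$ that fail at $\tau$. Consider the event on which:

- no observation has $Z=2$, and each of the other two groups has at least $n/3$ members;
- exactly one observation with $Z=0$ fails at $\tau$, and $r_1\ge p/2$.

By independence and the law of large numbers, this event has probability at least $\{1-o(1)\}\,p(1-p)^{2n}$. On it, the score equation gives $e^{\hat\beta}=r_1/r_0$ and $\Lambda_n(\hat\beta,\tau)=r_0$. Hence

$$\hat G(\tau|2)=1-r_1^2/r_0\le1-np^2/12,$$

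so $\|\hat G-G_P\|_\infty>1$ on this event when $n$ is large. Given $D_1>0$ and $D_2$, choose $p$ with $(1-p)^2>e^{-D_1}$. Then (1) fails at $\varepsilon=\sqrt n$ for all large $n$. ∎
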